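# A Limit on the Cost of Time Reversal for Positive Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d_L$ be the least excess log loss in forecasting the whole future from an $L$-valued summary of the past. Gao found a source with two hidden states for which $d_L$ has order $L^{-5}$ in one time direction and $L^{-9}$ in the other. We bound this asymmetry for every finite-alphabet source with $n$ hidden states and strictly positive symbol matrices. Reversal changes the lower and upper exponents of the loss by a factor of at most $n^2(2n-1)$. If there are two hidden states and the symbol matrices are also invertible, the exponents are equal, however the posterior sets overlap. Among positive sources whose symbol matrices of rank above one share a positive eigenvector and commute modulo it, the best factor is exactly $2(n-1)$. The best factor for general positive sources remains open.

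Index terms: Hidden Markov models, predictive compression, quantization, entropy, time reversal.

## 1 Introduction

Suppose a small memory predicts a stationary sequence well. Must a small memory also predict it well when time runs backward? We ask this for sources with a finite alphabet and $n\ge2$ hidden states. The entry $T^a_{gg'}$ of a symbol matrix is the probability of emitting $a$ while moving from $g$ to $g'$. The source is *positive* if all these entries are positive.

A memory is any function of the past with at most $L$ values. Its loss is the mean relative entropy between the law of the future given the past and the law given the memory. Write $d_L^\rightarrow$ for the infimum, and $d_L^\leftarrow$ for the same quantity in reverse time. The lower and upper exponents of a direction are the lower and upper limits of $(-\log d_L)/\log L$, possibly infinite. A relation between $\beta^\rightarrow$ and $\beta^\leftarrow$ is asserted both for the lower exponents and for the upper exponents.

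Gao [5, Theorems 1.1, 6.1 and 6.7] constructed a positive source with exponents $5$ and $9$, and positive sources with $n$ hidden states whose ratio of exponents approaches $2(n-1)$. These examples leave open whether the ratio is bounded for fixed $n$, and even whether one exponent can be finite and the other infinite. Our first result settles both questions.

**Theorem 1.1.** *For every positive source with $n$ hidden states there is a constant $C$ such that, for $L\ge1$ and $0<\varepsilon\le1/2$,*
$$d_L^\rightarrow\le\varepsilon\quad\Longrightarrow\quad d_M^\leftarrow\le C\big(\varepsilon\log(1/\varepsilon)\big)^{1/n}\quad\text{for all }M\ge CL^{n(2n-1)}.$$
*The same holds with the directions exchanged. Consequently*
$$\frac{\beta^\rightarrow}{n^2(2n-1)}\le\beta^\leftarrow\le n^2(2n-1)\,\beta^\rightarrow .$$

The reverse memory runs the forward posterior through the future word from at most $2n-1$ starting points. At $n$ or fewer chosen times, it rounds the results with the forward memory. A stretch of the word can defeat this record only if another word moves the posteriors in the same way but with different likelihoods. We show that $n$ such stretches would produce $n+1$ independent likelihood functions, one more than $n$ hidden states allow.

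When is the factor one? For two hidden states and invertible symbol matrices, [5, Theorem 1.2] gives equal exponents provided that, in at least one direction, different last symbols give disjoint posterior sets. That proviso can be dropped.

**Theorem 1.2.** *Let a positive source have two hidden states, invertible symbol matrices and a non-i.i.d. observed law. There is a finite $\beta$ such that*
$$d_L^\rightarrow=L^{-\beta+o(1)},\qquad d_L^\leftarrow=L^{-\beta+o(1)}.$$

We also find the best factor in a class containing all the examples of unequal exponents in [5]. Call a symbol a *reset* if its matrix has rank one, and a *continuation* otherwise.

**Theorem 1.3.** *Let a positive source have $n$ hidden states. Suppose its continuation matrices have a common right eigenvector $e$ with positive entries, and induce commuting maps on $\mathbb R^n/\mathbb Re$. Then*
$$\beta^\rightarrow\le\beta^\leftarrow\le2(n-1)\,\beta^\rightarrow .$$
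*For each $n\ge2$ the constant $2(n-1)$ is best possible in this class.*

The inequalities are new. Their sharpness comes from Gao's examples. The last two theorems also determine the smallest alphabet on which two hidden states can show an asymmetry.

**Corollary 1.4.** *Every positive source with two hidden states and two symbols has $\beta^\rightarrow=\beta^\leftarrow$. There is a positive source with two hidden states and three symbols whose losses have orders $L^{-5}$ and $L^{-9}$.*

**Relation to earlier work.** The closest work is [5]. We take from it the comparison of loss with squared error, the use of independent blocks, and the transfer of separation between word maps under reversal. Ellison et al. [3] found a source, with some zero transition probabilities, that has finitely many recurrent causal states in one direction and infinitely many in the other. Theorem 1.1 excludes this for positive sources. Bounds on memory in a single direction appear in [4, 10].

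Lemma 3.1 is a quantitative relative of Kneser's theorem for coordinatewise products of subspaces, proved by Mirandola and Zémor [11, Theorem 3.3] following Hou, Leung and Xiang [8]. Kesseböhmer, Niemann and Zhu [9] prove that quantization dimensions exist for self-conformal measures with overlaps, so the point of Theorem 1.2 is the equality. Its entropy step adapts the method of Hochman [6] and its nonlinear versions [1, 7, 13]. The dimension formulas in [7, 13] require a separation condition that our blocks need not satisfy, so we derive the needed estimate from Hochman's inverse theorem.

Section 2 collects the basic estimates. Sections 3 and 4 prove Theorems 1.1 and 1.3. Section 5 treats two hidden states, using an entropy bound proved in Appendix A.

## 2 Prediction loss as an approximation problem

Fix a positive source with stationary row vector $\pi$. Implied constants depend only on the source unless we say otherwise. Words are written in chronological order, and $T_w$ is the corresponding matrix product. For a probability row $x$ put
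$$p_w=\pi T_w\mathbf 1,\qquad y_w=\frac{T_w\mathbf 1}{p_w},\qquad F_w(x)=\frac{xT_w}{xT_w\mathbf 1}.$$
Then $F_{uv}=F_v\circ F_u$, and word probabilities satisfy
$$p(w\mid x)=p_w\,xy_w,\qquad p(uv\mid x)=p(u\mid x)\,p(v\mid F_u(x)).\tag{1}$$
By positivity, the entries of a nonempty product $T_w$ are comparable to one another. Hence $xy_w\asymp1$ and $p_{uv}\asymp p_up_v$.

By Birkhoff's contraction theorem [2], there is $0<\vartheta<1$ such that $T_w$ maps the nonnegative rows, and the nonnegative columns, into sets of projective diameter $O(\vartheta^{|w|})$. Thus $F_w(\pi)$ converges to a row $Y$ as $w$ exhausts the past, and $y_w$ converges to a column $Z$ as $w$ exhausts the future. Let $\mu$ be the law of $Y$. Write $K$ and $K^*$ for the supports of $Y$ and $Z$. Every word has positive probability, so these supports consist of all the possible limits. We have $\mathbb EY=\pi$ and $\pi Z=1$.

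By (1), the joint law of past and future has density $YZ$ with respect to the product of their laws. We therefore measure rows and columns by the seminorms
$$\|z\|=\max_{y\in K^*}|zy|,\qquad\|v\|_*=\max_{x\in K}|xv|.$$
Since $y_w$ is a conditional mean of $Z$, we also have $\|z\|=\sup_w|zy_w|$. There is a constant $C_0$ such that, for all words and all probability rows,
$$\frac{p(w\mid x)}{p(w\mid x')}=1+O(\|x-x'\|),\qquad\|F_w(x)-F_w(x')\|\le C_0\|x-x'\|.\tag{2}$$
The first estimate follows from (1). For the second, apply the first to the numerator and denominator of the bounded quantity $F_w(x)y_v=p(wv\mid x)/(p_v\,p(w\mid x))$.

The next lemma is the loss comparison of [5, Section 4.1] in this notation.

**Lemma 2.1.** *With infima over sets $\mathcal C$ of at most $L$ centres,*
$$d_L^\rightarrow\asymp\inf_{\mathcal C}\mathbb E\min_{c\in\mathcal C}\|Y-c\|^2,\qquad d_L^\leftarrow\asymp\inf_{\mathcal C}\mathbb E\min_{c\in\mathcal C}\|Z-c\|_*^2 .$$
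*The centres may be required to lie in $K$ and $K^*$ respectively.*

*Proof.* Moving each centre to a nearest point of the support multiplies the error by at most four. The future law $P_x$ started from $x$ has density $xZ\asymp1$ with respect to the stationary law. The $\chi^2$ bound gives $D_{\rm KL}(P_x\|P_c)\ll\|x-c\|^2$.

Conversely, the future law given a memory state is $P_c$, where $c$ is the conditional mean of $Y$. Pinsker's inequality gives $D_{\rm KL}(P_x\|P_c)\ge\frac12(\mathbb E|(x-c)Z|)^2$. The seminorms $\mathbb E|zZ|$ and $\|z\|$ have the same kernel, so they are equivalent. For the reverse direction, exchange $Y$ and $Z$. □

Given $0<\varepsilon\le1/2$, we always let $J$ be the least positive integer with $\vartheta^J\le\varepsilon$. Thus $J\asymp\log(1/\varepsilon)$.

**Lemma 2.2.** *Suppose $d_L^\rightarrow\le\varepsilon$. There is a set $\mathcal C\subset K$ of at most $L$ centres such that every nonempty relatively open $O\subset K$ contains a point $x$ with*
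$$\sum_{|w|\le J}p_w\operatorname{dist}(F_w(x),\mathcal C)^2\ll J\varepsilon/\mu(O).$$
*The same holds in reverse, with $K^*$ and the updates $y\mapsto T_wy/(\pi T_wy)$.*

*Proof.* Choose $\mathcal C$ by Lemma 2.1. For each $j$, stationarity gives
$$\int\sum_{|w|=j}p(w\mid x)\operatorname{dist}(F_w(x),\mathcal C)^2\,d\mu(x)=\mathbb E\operatorname{dist}(Y,\mathcal C)^2\ll\varepsilon.$$
Sum over $j\le J$, use $p(w\mid x)\asymp p_w$, and restrict the integral to $O$. □

## 3 Building a reverse memory from a forward memory

### 3.1 Products in a space of small dimension

Let $X$ be a set of at most $2n$ elements with a nonempty subset $X'$. For $f\in\mathbb R^X$ write $\operatorname{osc}f=\max_{X'}f-\min_{X'}f$. The norm $\|f\|_\infty$ is taken over all of $X$.

**Lemma 3.1.** *Let $A\subset\mathbb R^X$ be a subspace of dimension at most $n$ such that*
$$\operatorname{osc}f\le\tfrac12\|f\|_\infty\qquad(f\in A).\tag{3}$$
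*Let $\lambda_1,\dots,\lambda_n\in\mathbb R^X$ satisfy $\|\lambda_i\|_\infty\le B$ and $\operatorname{osc}\lambda_i\ge\rho>0$. If every product $\lambda_S=\prod_{i\in S}\lambda_i$, including the empty one, is within $\delta$ of $A$, then $\rho^n\le C(n,B)\,\delta$.*

*Proof.* Constants in this proof depend only on $n$ and $B$. An indicator function that is nonconstant on $X'$ has distance at least $1/5$ from $A$. Indeed, if $f\in A$ is at distance $t$ from it, then (3) gives $1-2t\le(1+t)/2$.

Suppose $\delta\le c\rho^n$ with $c$ small. We construct $f_0,\dots,f_n$, orthonormal in $\ell^2(X)$, such that $f_i$ is a combination of the $\lambda_S$ with $S\subset\{1,\dots,i\}$ and with coefficients $O(\rho^{-i})$. Since $\rho\le2B$, each $f_i$ is then within $O(c)$ of $A$. For small $c$ this contradicts $\dim A\le n$.

Take $f_0$ constant. Given $f_0,\dots,f_{i-1}$, let $P$ be the orthogonal projection onto their span. Let $\Lambda$ be multiplication by $\lambda_i$, and put $\eta=\|(I-P)\Lambda P\|$. Both operators are self-adjoint, so $\|\Lambda P-P\Lambda\|\le2\eta$. Taking entries gives
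$$|\lambda_i(x)-\lambda_i(x')|\,|P_{xx'}|\le2\eta\qquad(x,x'\in X).$$

Between the extreme values of $\lambda_i$ on $X'$ there is an open interval of length at least $\rho/(2n)$ containing no value of $\lambda_i$ on $X$. Let $E$ be the set of points whose values lie above it. The entries of $P$ joining $E$ to its complement are $O(\eta/\rho)$. Since $P$ fixes constants, it follows that $P1_E=1_E+O(\eta/\rho)$. But $P1_E$ is within $O(c)$ of $A$, while $1_E$ is at distance at least $1/5$. Hence $\eta\gg\rho$.

Choose a unit vector $f$ in the range of $P$ with $\|(I-P)\Lambda f\|_2=\eta$. Then $f_i=\eta^{-1}(\lambda_if-P(\lambda_if))$ has the required properties. □

### 3.2 Choosing the starting posteriors

To obtain (3), we use a tight cluster of posteriors together with a wider set spanning the same space.

**Lemma 3.2.** *For every $\kappa>0$ there is a length $\ell$ with the following property. To each word $u$ of that length one can assign nonempty relatively open sets $O_1,\dots,O_m\subset K$, with $m\le2n-1$, and an integer $1\le q\le m$. For all $x^i\in O_i$ and every column $v$,*
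$$\max_{i,j\le q}|x^iv-x^jv|\le\kappa\max_{i\le m}|x^iv|,\qquad\max_{x\in F_u(K)}|xv|\ll_\kappa\max_{i\le q}|x^iv|.\tag{4}$$

*Proof.* For $z\in K$ choose an open neighborhood $N_z$ in $K$ whose linear span $E$ has the least possible dimension $q$. Every smaller neighborhood of $z$ also spans $E$. Choose a basis $\mathcal B\subset N_z$ of $E$ containing $z$. There is a constant $C_z$ such that $|xv|\le C_z|x|\max_{b\in\mathcal B}|bv|$ for $x\in E$, where $|x|$ is the Euclidean norm.

Choose a second basis in $N_z$, also containing $z$, of diameter less than $\kappa/(4C_z)$. The two bases have at most $2q-1$ points together. List the second basis first. If these points move slightly within $N_z$, both sets remain bases of $E$, with their constants and the diameter bound at most doubled. This gives the sets $O_i$ and both inequalities, with $N_z$ in place of $F_u(K)$.

Finitely many sets $N_z$ cover $K$. For large $\ell$, contraction puts each $F_u(K)$ inside one of them. □

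For such a choice, let $X$ be the indexed family $x^1,\dots,x^m$, and let $X'$ consist of its first $q$ members. For a word $t$ define
$$A_t=\{x\mapsto xv/(xy_t):v\in\mathbb R^n\}\subset\mathbb R^X.$$
Apply the first inequality of (4) to $v$ and to $y_t$. Since $xy_t\asymp1$, we get $\operatorname{osc}f\ll\kappa\|f\|_\infty$ for $f\in A_t$, with a constant independent of $\kappa$ and $t$. Fix $\kappa$ so small that every $A_t$ satisfies (3). This fixes $\ell$ and the finitely many sets $O_i$.

### 3.3 Ambiguous segments

Put $C_1=2+2C_0^2$, let $C_2$ be a large constant, and fix $X$ and $\delta>0$. Consider a nonempty segment $s$ of a word, preceded by the prefix $t$. Call it *ambiguous* if some word $v$ satisfies
$$\max_{x\in X}\|F_{tv}(x)-F_{ts}(x)\|\le C_1\delta,\qquad\operatorname{osc}\lambda\ge C_2\delta^{1/n},\quad\text{where }\lambda(x)=\frac{F_t(x)y_v}{F_t(x)y_s}.\tag{5}$$
Replacing $s$ by $v$ then nearly preserves the posteriors, but changes the relative likelihoods of the starting points.

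**Lemma 3.3.** *If $C_2$ is large enough, no word begins with $n$ consecutive ambiguous segments.*

*Proof.* Suppose $s_1,\dots,s_n$ are such segments, with replacements $v_i$ and functions $\lambda_i$. These functions are uniformly bounded. Write $t_i=s_1\cdots s_i$. For $S\subset\{1,\dots,n\}$, form $t_i^S$ by substituting $v_j$ for $s_j$ whenever $j\in S$. By (2) and (5), for $x\in X$,
$$\|F_{t_i^S}(x)-F_{t_i}(x)\|\le C_0\|F_{t_{i-1}^S}(x)-F_{t_{i-1}}(x)\|+C_1\delta .$$
All these distances are therefore $O(\delta)$. The chain rule (1) and the first part of (2) now give
$$\frac{p(t_n^S\mid x)}{p(t_n\mid x)}\prod_{i\in S}\frac{p_{s_i}}{p_{v_i}}=(1+O(\delta))\,\lambda_S(x)\qquad(x\in X).$$
The left side belongs to $A_{t_n}$. Lemma 3.1 gives $C_2^n\delta\ll\delta$, with a constant independent of $C_2$. This fails for large $C_2$. □

### 3.4 The record of a future

*Proof of Theorem 1.1.* Take the centres $\mathcal C$ from Lemma 2.2. For each word $u$ of length $\ell$, use that lemma to choose the points $x^i\in O_i$ forming $X$. Write the first $\ell+J$ symbols of the future as $uw$, and set
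$$\delta(u,w)=\sqrt\varepsilon+\max\{\operatorname{dist}(F_t(x),\mathcal C):x\in X,\ t\text{ a prefix of }w\}.$$
This quantity is bounded. Since $p_{uw}\asymp p_up_w$, bounding the squared maximum by a sum gives
$$\mathbb E\,\delta^2\ll J\varepsilon.\tag{6}$$

**What is stored.** Use $\delta=\delta(u,w)$ in (5). Starting at the beginning of $w$, repeatedly cut off the shortest ambiguous segment, as long as one exists. By Lemma 3.3 this gives
$$w=s_1a_1s_2a_2\cdots a_{k-1}s_k,\qquad k\le n,$$
where the $a_i$ are symbols and each $s_i$ is empty or not ambiguous. Let $t_i$ be the prefix preceding $s_i$.

Store $u$, $k$, the symbols $a_i$, and which $s_i$ are empty. For every $i$ and every $x\in X$, also store a centre nearest to $F_{t_is_i}(x)$. There are $O(L^{n(2n-1)})$ possible records.

**Two futures with the same record.** Suppose $uw$ and $uw'$ have the same record and $\delta(u,w')\le\delta(u,w)=\delta$. Mark the pieces of $w'$ with primes. For $x\in X$ we have
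$$\|F_{t_is_i}(x)-F_{t_i's_i'}(x)\|\le2\delta .$$
The symbols $a_i$ agree, so (2) gives $\|F_{t_i}(x)-F_{t_i'}(x)\|\le2C_0\delta$. A second use of (2) gives
$$\|F_{t_is_i'}(x)-F_{t_is_i}(x)\|\le2C_0^2\delta+2\delta=C_1\delta .$$
Either both segments are empty, or $s_i$ is not ambiguous. In both cases the function $\lambda_i(x)=F_{t_i}(x)y_{s_i'}/(F_{t_i}(x)y_{s_i})$ has oscillation less than $C_2\delta^{1/n}$.

By (1) and (2), there is $c\asymp1$, independent of $x$, such that
$$\frac{xy_{w'}}{xy_w}=c\,(1+O(\delta))\prod_{i\le k}\lambda_i(x)\qquad(x\in X).$$
Hence some $\gamma\asymp1$ satisfies $|x(y_{w'}-\gamma y_w)|\ll\delta^{1/n}$ on $X'$. By (4) the same bound holds on $F_u(K)$. Restoring the prefix $u$ by (1), we obtain a scalar $\gamma'$ with
$$\|y_{uw'}-\gamma'y_{uw}\|_*\ll\delta^{1/n}.$$
Pair this vector with $\pi=\mathbb EY$. Since $\pi y_{uw}=\pi y_{uw'}=1$, we get $|1-\gamma'|\ll\delta^{1/n}$. Thus
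$$\|y_{uw'}-y_{uw}\|_*\ll\delta(u,w)^{1/n}.\tag{7}$$

**The loss.** For each record, choose a word $uw'$ of least $\delta$ having that record, and use $y_{uw'}$ as a centre. Contraction gives $\|Z-y_{uw}\|_*\ll\varepsilon$. By (7), Jensen's inequality and (6), the mean squared error is
$$\ll\varepsilon^2+\mathbb E\,\delta^{2/n}\ll(J\varepsilon)^{1/n}.$$
Lemma 2.1 proves the first assertion. The reversed source has matrices $\Pi^{-1}(T^a)^{\mathsf T}\Pi$, where $\Pi=\operatorname{diag}\pi$. It is positive, so the directions can be exchanged.

Finally, let $b>0$ be less than the lower forward exponent, and take $\varepsilon=L^{-b}$. For all large $L$ we obtain reverse loss at most $L^{-b/n+o(1)}$ with $L^{n(2n-1)+o(1)}$ states. The loss is nonincreasing in the budget, so the lower reverse exponent is at least $b/(n^2(2n-1))$. For the upper exponents, use the same argument along an infinite set of $L$. □

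## 4 The best factor for commuting continuations

Under the hypotheses of Theorem 1.3, letter counts determine most of a word matrix. One rounded posterior for each remaining coordinate is then enough.

*Proof of Theorem 1.3.* If every symbol is a reset, then $K$ and $K^*$ are finite and all exponents are infinite. Otherwise normalize $\pi e=1$. For a continuation $a$ we have $e=\lim_ky_{a^k}$, so $e\in K^*$.

For a word $w$ of continuations, let $S_w$ be the multiple of $T_w$ that fixes $e$. For $y\in K^*$ write
$$S_wy=s_we+z_w,\qquad s_w=\pi S_wy\asymp1,\qquad\pi z_w=0 .$$
By commutativity, $z_w$ depends only on $y$ and the letter counts of $w$. The reverse update of $y$ by $w$ is $e+z_w/s_w$, and contraction gives $|z_w|\ll\vartheta^{|w|}$.

For a probability row put $\hat x=x/(xe)$. This change of normalization is bi-Lipschitz for $\|\cdot\|$, because $|ze|$ and $|z\mathbf 1|$ are at most $\|z\|$. We have
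$$\widehat{F_w(x)}\,y=s_w+\hat xz_w.\tag{8}$$

**From forward to reverse.** Suppose $d_L^\rightarrow\le\varepsilon$, and choose $\mathcal C$ and one point $x$ by Lemma 2.2. If the first $J$ future symbols are continuations, then $Z=e+O(\varepsilon)$ and we use the centre $e$.

Otherwise the future begins with a continuation word $w$ followed by a reset $b$. Then $Z=e+z_w/s_w$, computed with $y=y_b$. Store $b$, the letter counts of $w$, and a centre nearest to $F_w(x)$. Represent each record by a word $w'$ whose rounding distance is least. By (8),
$$|s_w-s_{w'}|\ll\operatorname{dist}(F_w(x),\mathcal C).$$
We obtain reverse loss $O(J\varepsilon)$ with $(J+1)^{O(1)}L$ states. Taking $\varepsilon$ to be a power of $L$, as in Section 3.4, gives $\beta^\rightarrow\le\beta^\leftarrow$.

**From reverse to forward.** Suppose $d_L^\leftarrow\le\varepsilon$. Complete $e$ to a basis of the span of $K^*$ by at most $n-1$ points of $K^*$. Use Lemma 2.2 to replace them by points $y^i$ in fixed small neighborhoods, so that the basis stays uniformly nondegenerate.

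For a given past, consider the reverse updates of the $y^i$ by its suffixes of length at most $J$. Let $\delta$ be $\sqrt\varepsilon$ plus their largest distance from the reverse centres. As in (6), $\mathbb E\delta^2\ll J\varepsilon$.

For each $y=y^i$ make the following record. Let $w$ be the longest suffix of length at most $J$ that consists of continuations and has $\|z_w\|_*\ge\sqrt\delta$. Take $w$ empty if there is none. Store the letter counts of $w$, the symbol $a$ preceding it, and a centre nearest to $e+z_w/s_w$.

Suppose a second past has the same records and $\delta'\le\delta$. Then $z_w=z_{w'}$ and $\|z_w\|_*\,|1/s_w-1/s_{w'}|\le2\delta$. Hence $|s_w-s_{w'}|\ll\sqrt\delta$, which also holds when both words are empty. There are two cases.

- If $a$ is a reset, the posteriors just before $w$ and $w'$ coincide. Equation (8) gives $|(\hat Y-\hat Y')y|\ll\sqrt\delta$.
- If $a$ is a continuation, then $s_{aw}-s_{aw'}=s_w-s_{w'}$. Also $\|z_{aw}\|_*\ll\sqrt\delta$, by maximality of $w$ or because $|w|=J$. Equation (8) for $aw$ and $aw'$ gives the same bound.

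These bounds for all $y^i$, with $\hat Ye=\hat Y'e=1$, give $\|Y-Y'\|\ll\sqrt\delta$. Represent each list of records by a past of least $\delta$. The forward loss is $O(\mathbb E\delta)=O(\sqrt{J\varepsilon})$, and there are $(J+1)^{O(1)}L^{n-1}$ states. Hence $\beta^\leftarrow\le2(n-1)\beta^\rightarrow$.

**Sharpness.** For small $r>0$, Gao's sources with $n$ hidden states have
$$\beta^\rightarrow=1+2\log_2(1/r),\qquad\beta^\leftarrow=(n-1)\big(1+4\log_2(1/r)\big).$$
For $n\ge3$ this is [5, Theorem 6.7]. For $n=2$ it is [5, Theorem 6.1] with $p_1=p_2=t_1=-t_2=1/4$ and $r_1=r_2=r$. Both continuation matrices have eigenvector $\mathbf 1$ and induce the same map on the quotient, and the other symbols are resets. The ratio tends to $2(n-1)$ as $r\to0$. □

## 5 Two hidden states

### 5.1 Word maps and their entropy

Assume the hypotheses of Theorem 1.2. If $K$ or $K^*$ were a single point, the past and future would be independent and the law would be i.i.d. Thus both seminorms are norms. Identify $x\in[0,1]$ with the row $(x,1-x)$. By Lemma 2.1, the loss in either direction is comparable to $D_L$, the least mean squared error in approximating that direction's posterior by $L$ real numbers.

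A word map $G=F_w$ has the form
$$G(x)=G(0)+\big(G(1)-G(0)\big)\frac{cx}{cx+1-x},\qquad c=\frac{p(w\mid1)}{p(w\mid0)}\asymp1 .$$
Put $r(G)=|G(1)-G(0)|$. Let $G^\leftarrow$ be the map of the reversed word in the reversed source. Then
$$|G'|\asymp r(G)\asymp|\det T_w|/p_w^2\asymp r(G^\leftarrow).\tag{9}$$
For two word maps, and three points $z_i\in[0,1]$ whose mutual distances are bounded below,
$$\|G-\tilde G\|_{C^1}\ll\max_i|G(z_i)-\tilde G(z_i)|,\qquad\|G-\tilde G\|_\infty\ll\frac{\|G^\leftarrow-\tilde G^\leftarrow\|_\infty}{r(G)}.\tag{10}$$
The first bound holds because $G-\tilde G$ is a polynomial of degree at most two divided by two linear factors comparable to one. For the second, the values of $G^\leftarrow$ at $0,1/2,1$, known to within $\delta$, determine its parameter $c$ to within $O(\delta/r(G))$. They therefore determine the word matrix, up to a scalar, to that accuracy.

For a random point $V$ of $\mathbb R$ or $\mathbb R^3$, let $H_s(V)$ be the entropy, in bits, of the dyadic cell of side $2^{-s}$ containing it.

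**Proposition 5.1.** *Let $g_1,g_2,\dots$ be i.i.d. word maps whose finitely many possible values have no common fixed point. Suppose $2^{-\chi_+}\le|g_i'|\le2^{-\chi_-}$ on $[0,1]$, with $\chi_->0$. Put*
$$G_k=g_1\circ\cdots\circ g_k,\qquad V=\lim_kG_k(0),\qquad\Theta_k=\big(G_k(0),G_k(\tfrac12),G_k(1)\big).$$
*Then $\alpha=\lim_sH_s(V)/s$ exists. If $\alpha<1$, then for every positive integer $b$,*
$$H_{bk}(\Theta_k)\le\big(\alpha\chi_-+3(\chi_+-\chi_-)\big)k+o(k).$$

The proof is in Appendix A. No separation of the maps is assumed.

### 5.2 A common exponent

When posterior sets overlap, the mass of an interval may come from many words. We keep all of them as one group. The number of groups supplies entropy, and their total mass supplies probability.

*Proof of Theorem 1.2.* In each direction there are two words of equal length whose maps have disjoint images. Their $k$-fold concatenations give $2^k$ intervals with gaps and masses at least $c^k$, for some $c>0$. Hence all exponents are finite.

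Let $\beta$ be the smaller of the two lower exponents. After reversing the source if necessary, it is the forward one. Fix $\beta'>\beta$ and take a large $L$ with $D_L^\rightarrow\ge L^{-\beta'}$. We show that both upper exponents are at most $\beta'+o(1)$ as $L\to\infty$ through such values. Implied constants may depend on $\beta'$ but not on $L$.

**Groups of words.** As in [9], we use an adaptive dyadic partition. Call a dyadic interval $I\subset[0,1)$ heavy if $\mu(I)|I|^2>\frac12L^{-1-\beta'}$. There are at least $L$ heavy intervals. Otherwise splitting all of them would leave a partition into at most $L$ intervals, none heavy, with total error at most $\frac12L^{-\beta'}$. Heavy intervals have only $O(\log L)$ possible lengths. Hence $\gg L/\log L$ of them have a common length $\rho$, and $\rho\ge L^{-O(1)}$.

Stop the past at its shortest suffix $w$ with $r(F_w)\le\rho$. Invertibility gives $r(F_w)\asymp\rho$, and contraction gives $|w|=O(\log L)$. The stopped words whose images meet $I$ have total probability at least $\mu(I)$.

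For each selected $I$, keep the words of the most probable length. Then keep the intervals sharing the most frequent of these lengths, and finally keep every fourth interval. We obtain $N$ groups of words, all of the same length, each group having total probability at least $a$, where
$$L^{1-o(1)}\le N\le1/\rho,\qquad a\rho^2\ge L^{-1-\beta'-o(1)}.\tag{11}$$
Images of words in different groups are at distance at least $\rho$.

**Independent blocks.** Fix words $u_1,u_2$ of equal length, independent of $L$, whose reverse maps have disjoint images. Form a random block $uw$ as follows. Choose $u$ uniformly from $u_1,u_2$. Choose a group uniformly, and choose $w$ in it with probability proportional to $p_w$. The probability of the block is then $O(p_{uw}/(Na))$.

The forward block maps have no common fixed point, because different groups have disjoint images. The reverse maps have none, because $u$ is read last. By (9), Proposition 5.1 applies in either direction with $\chi_\pm=\log_2(1/\rho)\pm O(1)$.

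We can sample $k$ independent blocks in two stages. First choose, at every position, the word $u$ and one representative of each group. Then choose the groups. Given the first stage, there are $N^k$ equally likely concatenations. Their forward images are at distance at least $\rho\,2^{-\chi_+k}$ from one another, as one sees at the outermost block where two of them differ. By (10), their reverse maps are also separated by an amount exponential in $k$.

Conditioning reduces entropy, so for a large enough $b$ we have $H_{bk}(\Theta_k)\ge k\log_2N$ in both directions. It follows that, in either direction,
$$\alpha\chi_-\ge\log_2N-O(1).\tag{12}$$
For $\alpha<1$ this is Proposition 5.1. For $\alpha=1$ it follows from $N\le1/\rho$.

**Returning to the source.** Fix either direction. Let $Y$ have its stationary posterior law and be independent of the blocks. Given any earlier history, the source assigns to a concatenation of $k$ blocks at least $(Na/C)^k$ times its independent-block probability. The blocks have equal length, so distinct concatenations are disjoint events. The posterior law therefore dominates $(Na/C)^k$ times the law of $G_k(Y)$.

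Put $s=\lfloor\chi_-k\rfloor$. Since $|G_k(Y)-V|\le2^{-s}$, we have $H_s(G_k(Y))=\alpha s+o(k)$. Take any $M\le2^{(\alpha\chi_--1)k}$ centres, and let $\theta$ be the probability that $G_k(Y)$ is farther than $2^{-s}$ from all of them. Conditioning on this event gives
$$H_s(G_k(Y))\le\log_2M+\theta s+O(1).$$
Thus $\theta\ge1/(2\chi_-)$ for large $k$, and
$$D_M\ge\frac{(Na/C)^k\,4^{-\chi_-k}}{2\chi_-}.$$
For each large $M$ use the least admissible $k$. By (12) and (11),
$$\limsup_{M\to\infty}\frac{-\log D_M}{\log M}\le\frac{\log_2\big(1/(Na\rho^2)\big)+O(1)}{\log_2N-O(1)}\le\beta'+o(1).$$
Let $L\to\infty$ and then $\beta'\downarrow\beta$. Both lower and both upper exponents equal $\beta$. □

### 5.3 The smallest alphabet

*Proof of Corollary 1.4.* Suppose there are two symbols. If both matrices are invertible, either Theorem 1.2 applies or the law is i.i.d. and both losses vanish. Otherwise there is at most one continuation. Theorem 1.3 then applies to the source and to its reversal, and gives $\beta^\rightarrow\le\beta^\leftarrow\le\beta^\rightarrow$.

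For three symbols take
$$\frac1{16}\begin{pmatrix}3&2\\1&2\end{pmatrix},\qquad\frac1{16}\begin{pmatrix}2&1\\2&3\end{pmatrix},\qquad\frac1{16}\begin{pmatrix}6&2\\6&2\end{pmatrix}.$$
This is the reversal of the source in [5, Theorem 1.1], with one reset deleted and the other doubled. That reversed four-symbol source has losses of order $L^{-9}$ forward and $L^{-5}$ backward. We compare the posterior laws of the two sources, with $w$ ranging over continuation words.

In the new source, $Y$ takes the normalized values $(3,1)T_w$ with weights $\asymp4^{-|w|}$. In the four-symbol source it takes these values and their mirror images, with comparable weights. Adding the mirror images can be compensated by doubling the number of centres. The new forward loss therefore has order $L^{-9}$.

In both sources, $Z$ takes the normalized values $T_w\mathbf 1$ with weights $\asymp4^{-|w|}$. The two normalizations differ by a fixed bi-Lipschitz map. The new reverse loss therefore has order $L^{-5}$. □

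## Conclusion

For positive sources with $n$ hidden states, the supremum of the ratio of the two exponents is finite and lies between $2(n-1)$ and $n^2(2n-1)$. We have no evidence that the cubic bound is sharp. Is the answer always $2(n-1)$, as it is in Theorem 1.3? Even for two hidden states, our results do not decide this when resets are present and the continuations have no common eigenvector.

The memories constructed here may inspect the whole history. We have not shown that they can be updated one symbol at a time. Theorem 1.2 gives neither a formula for the common exponent nor bounds up to constant factors. Whether invertibility forces equal exponents with three or more hidden states also remains open.

## A Entropy of random word maps

We prove Proposition 5.1. Constants here may depend on the law of $g_1$. We use two standard facts [6, Section 3.1]. The entropy $H_s$ changes by $O(1)$ under a map with bounded bi-Lipschitz constant or a perturbation of size $O(2^{-s})$. The increment $H_{s+m}-H_s$ is a conditional entropy, so it is concave in the law.

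### A.1 Growth under convolution

Let $\psi:[0,1]\to\mathbb R$ have bi-Lipschitz constant at most $B$. Stop at the first $\tau$ with $r(G_\tau)\le2^{-i}$. Then $V=G_\tau(V')$ for an independent copy $V'$ of $V$, and $2^i\psi\circ G_\tau$ has bi-Lipschitz constant $O_B(1)$. Conditioning on $G_\tau$ gives
$$H_{i+l}(\psi(V))-H_i(\psi(V))\ge H_l(V)-O_B(1)\qquad(i,l\ge0).\tag{13}$$
With $\psi$ the identity, this is superadditivity up to a constant. Hence $\alpha$ exists, as in [12].

We use Hochman's inverse theorem [6, Theorem 2.7] in the following form, obtained by averaging its conclusion over the components at each level.

*For every $\epsilon>0$ and positive integer $l$ there is $\gamma>0$ such that the following holds for all large $m$. If $W,U$ are independent random points of $[0,1]$ with $H_m(W+U)<H_m(W)+\gamma m$, then at least $(1-\epsilon)m$ of the levels $1\le i\le m$ satisfy*
$$H_{i+l}(W)-H_i(W)\ge(1-\epsilon)l\qquad\text{or}\qquad H_{i+l}(U)-H_i(U)\le\epsilon l .$$

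**Lemma A.1.** *Suppose $\alpha<1$. Given $\eta>0$ and $B$, there is $\gamma>0$ such that the following holds for all large $m$. If $\psi$ has bi-Lipschitz constant at most $B$, and $U$ is independent of $V$ with $|U|\le B$ and $H_m(U)\ge\eta m$, then*
$$H_m(\psi(V)+U)\ge(\alpha+\gamma)m .$$

*Proof.* After translations and a common rescaling, we may assume that $W=\psi(V)$ and $U$ lie in $[0,1]$. Fix a small $\epsilon$. By (13), choose $l$ so that every increment $H_{i+l}(W)-H_i(W)$ is at least $(\alpha-\epsilon)l$.

The mean of these increments over $i\le m$ tends to $\alpha l$, uniformly in $\psi$. The proportion that reach $(1-\epsilon)l$ is therefore at most $\epsilon/(1-\alpha)+o(1)$. Suppose the conclusion fails with $\gamma$ equal to half the constant in the inverse theorem. Summing the increments for $U$ then gives
$$H_m(U)/m\le2\epsilon+\epsilon/(1-\alpha)+o(1).$$
For small $\epsilon$ this contradicts $H_m(U)\ge\eta m$. □

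### A.2 Entropy below the contraction scale

*Proof of Proposition 5.1.* Suppose $\alpha<1$. We may take $b>\chi_++1$. Put $s_0=\lceil\chi_+k+\sqrt k\rceil$. Each coordinate of $\Theta_k$ is within $2^{-\chi_-k}$ of $V$, and each further dyadic level adds at most three bits. Hence
$$H_{s_0}(\Theta_k)\le\big(\alpha\chi_-+3(\chi_+-\chi_-)\big)k+o(k).$$
It remains to show that $H_{bk}(\Theta_k)-H_{s_0}(\Theta_k)=o(k)$. Fix $\eta>0$, then a large $m$, and let $k$ be large in terms of both.

**Reduction to a sum.** Fix $s_0\le s<bk$. Let $Q$ be the dyadic cell of side $2^{-s}$ containing $\Theta_k$. For each value of $Q$, choose one possible value $\bar G$ of $G_k$ compatible with it. By (10), $\|G_k-\bar G\|_{C^1}\ll2^{-s}$.

Stop the composition $\phi=g_{k+1}\circ g_{k+2}\circ\cdots$ when first $r(\phi)\le2^{-s}/r(\bar G)$. This threshold is at most $2^{-\sqrt k}$. We have $V=G_k(\phi(V'))$, where $V'$ is a copy of $V$. Given $Q$, the variables $G_k$, $\phi$ and $V'$ are independent. Put
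$$\psi=2^s\,\bar G\circ\phi,\qquad U_z=2^s(G_k-\bar G)(z).$$
The map $\psi$ has bounded bi-Lipschitz constant by (9), and $U_z$ is bounded. The $C^1$ estimate gives
$$2^sV=\psi(V')+U_{\phi(0)}+O(2^{-\sqrt k}).$$
By concavity,
$$H_{s+m}(V)-H_s(V)\ge\mathbb E\,H_m\big(\psi(V')+U_{\phi(0)}\,\big|\,Q,\phi\big)-O(1).\tag{14}$$
Here and below, a bar denotes entropy under the conditional law for the given values. Conditioning further on $G_k$ shows that the entropy inside the expectation is always at least $H_m(V)-O(1)$.

**Where the sum gains entropy.** The possible maps $g_i$ are injective contractions without a common fixed point, so the support of $V$ is infinite. Fix disjoint closed intervals $I_1,I_2,I_3\subset[0,1]$ whose interiors meet it. Given $Q$, the point $\phi(V')$ has the law of $V$ and lies within $2^{-\sqrt k}$ of $\phi(0)$. Thus $\phi(0)$ falls in each $I_j$ with conditional probability at least a fixed $c>0$.

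Let $h(Q)=H_{s+m}(\Theta_k\mid Q)$, so that $0\le h(Q)\le3m$. For any points $z_j\in I_j$, (10) gives
$$h(Q)\le\sum_{j=1}^3H_m(U_{z_j}\mid Q)+O(1).$$
If $h(Q)\ge4\eta m$, there is therefore an index $j$ such that $H_m(U_z\mid Q)\ge\eta m$ for every $z\in I_j$. Lemma A.1 and (14) now yield
$$\frac{H_{s+m}(V)-H_s(V)}m\ge\alpha-\epsilon_m+c\gamma\Pr\big(h(Q)\ge4\eta m\big),$$
where $\epsilon_m\to0$ as $m\to\infty$, and $\gamma$ does not depend on $m$, $s$ or $k$.

**Summing over scales.** Average over $s_0\le s<bk$. As $k\to\infty$, the average of the left side tends to $\alpha$. The average of $\Pr(h(Q)\ge4\eta m)$ is thus at most $\epsilon_m/(c\gamma)+o(1)$. Since $\mathbb Eh(Q)=H_{s+m}(\Theta_k)-H_s(\Theta_k)$, summation gives
$$H_{bk}(\Theta_k)-H_{s_0}(\Theta_k)\le\Big(4\eta+\frac{3\epsilon_m}{c\gamma}\Big)bk+o(k).$$
Divide by $k$, let $k\to\infty$, then $m\to\infty$, and finally $\eta\to0$. □
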